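# Imitating Actions Instead of Policies in Finite-state Mean Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time mean field games with average payoffs, finitely many states and actions, one class of players, and irreducible state dynamics. In the evolutionary model of Pedroso, Agazzi, Heemels, and Salazar, an imitator copies an entire policy. We ask what happens if imitators copy only the action of another player in the same state, with a probability that is affine in that player's excess payoff per visit. The answer rests on an explicit spanning-tree distribution, which turns each behavioral stationary Nash equilibrium (BSNE) into a mixed one (MSNE). At every revision rate, these MSNE are rest points, and every Lyapunov stable rest point is one of them. When selection is weak and slow relative to the state dynamics, the exponentially large master equation is approximated, over bounded horizons on the selection time scale, by a replicator equation with one variable per state-action pair. In concave potential games, every population in which all actions are initially represented converges to the set of these MSNE, provided that selection is below a threshold. The threshold is inverse polynomial in the largest mean passage time and the Lipschitz constant of the rewards.

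**Index Terms.** Mean field games, evolutionary game theory, imitation, Markov chain tree theorem, model reduction.

## I. Introduction

In many large populations, a player's options depend on an individual state, such as a battery level or a token balance, which the player's own actions change. Pedroso, Agazzi, Heemels, and Salazar [1] developed an evolutionary theory of these games. Each player holds a deterministic policy and occasionally replaces it. The associated solution concept is the MSNE. They contrast it with the usual BSNE, in which everybody shares one randomized policy, and argue that the latter has no evolutionary interpretation.

Imitation meets three difficulties in their model. First, switching between equally good policies can disturb the state distribution, so an MSNE need not be a rest point and a rest point need not be an MSNE [1, Example 3]. Second, a policy that is initially absent never appears [1, Remark 2]. Third, the number of policies, and hence the dimension of the model, is exponential in the number of states. That model also assumes that an imitator can copy what another player *would* do in every state.

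**Example 1.** In a token economy, a commuter who holds five tokens can see which road another commuter with five tokens takes, and can ask how well that commuter is doing. What the other commuter would do with fifty tokens is not visible. With two roads available at each of a hundred balances there are $2^{100}$ policies, and almost none of them has a user to be copied.

> Can players who copy only the action taken in their current state reach an equilibrium? If they can, which mixture of policies do they form?

### A. State-of-the-art

Revision of whole policies is studied in [1] and, for pairwise interactions, in [4]. The stability theory of the model of [1] is developed in [2], and its finite-population approximation is examined further in [3]. Dynamics that change one state at a time appear in [5], [6]. Those are postulated directly for a randomized policy, and [6] motivates this choice by the exponential size of the mixed description. Here every player keeps a deterministic policy, and the dynamics of a randomized policy are derived.

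The state-action frequencies of a randomized policy are known to be a mixture of those of deterministic policies [7]. Related formulas for stationary distributions appear in [8], and multilinear expansions of determinants over deterministic strategies are used in [9]. A walker that resamples its exit from its current site has a spanning-tree stationary law [10], [11]. Our Lemma 1 combines these ideas.

The closest dynamical precedent is in population genetics, with states as loci and actions as alleles. Recombination drives a population to a product distribution [12], with entropy as a Lyapunov function [13]. Weak selection then yields replicator dynamics for allele frequencies [14], [15], and [14] proves convergence for constant fitnesses under a nondegeneracy condition. We borrow this outline, but those results do not apply here. A player's policy determines where the player goes, and hence which entry is revised next, so the limiting distribution is generally not a product. Moreover, payoffs depend on the population, and equilibria may form continua.

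### B. Statement of Contributions

All results concern one class of players, Lipschitz rewards, irreducible state dynamics, and the action imitation protocol of Section IV.

- In Section V, we determine all rest points at every revision rate. Each BSNE gives a rest point that is an MSNE, even though switching between equally good policies continues. No other rest point is Lyapunov stable.
- In Section VI-A, we approximate the master equation by a replicator equation of polynomial dimension, with error bounds that vanish as selection becomes weak and slow. This gives the BSNE an evolutionary interpretation.
- In Section VI-B, we prove convergence to the set of MSNE in concave potential games, for selection below an inverse-polynomial threshold and without any nondegeneracy condition. Every action must be represented initially. For the same guarantee, imitation of whole policies would need every policy to be represented.

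### C. Notation

For nonnegative arrays, $d(f,g):=\|\sqrt f-\sqrt g\|_2$ is the Hellinger distance. For a positive array $y$, let $\|f\|_y^2:=\sum f^2/y$. Relative entropy is denoted by $\mathrm{KL}$. Probability vectors satisfy $\|f-g\|_1\le 2d(f,g)$ and $d(f,g)^2\le \mathrm{KL}(f\|g)$. Markov kernels act on the right and increase neither $d$ nor $\mathrm{KL}$. A set in place of an index denotes summation over that set.

## II. Model

### A. Mean Field Model

We use the game of [1] with one class of unit mass.

- *States and actions:* There are $p$ states $s\in\mathcal S$, with finite action sets $\mathcal A(s)$ of size at most $q$. Each player acts at Poisson rate $R_{\rm d}>0$ and then moves according to $\phi(\cdot|s,a)$.
- *Policies:* $\mathcal U$ is the set of randomized policies $\sigma(a|s)$, and $\mathcal U_D$ is the subset of deterministic policies $s\mapsto u(s)$. The policy $\sigma^{sa}$ plays $a$ in $s$ and agrees with $\sigma$ elsewhere. The transition matrix of $\sigma$ is $\phi^\sigma$.
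- *Distributions:* The population is described by $\mu\in X$, the set of distributions on $\mathcal S\times\mathcal U_D$. Its state marginal is $\mu_{\mathcal S}$.
- *Rewards:* The single-stage reward is $r(s,a,z)$, where $z$ is the current state-action distribution.

We distinguish the actions in use from the actions planned:
$$\mu_{\mathcal S\times\mathcal A}[s,a]:=\sum_{u:u(s)=a}\mu[s,u],\qquad y[s,a]:=\sum_{u:u(s)=a}\mu[\mathcal S,u].\tag{1}$$
The *plan frequency* $y[s,a]$ counts all players who would choose $a$ in $s$, wherever they are now. Each row $y[s,\cdot]$ sums to one, so $y\in\mathcal U$. All actions are represented when $y>0$.

### B. Assumptions

The following assumptions hold throughout.

**Assumption 1.** The rewards satisfy $|r|\le1$ and are $L$-Lipschitz in $z$ for the $\ell^1$ norm.

**Assumption 2.** The matrix $\phi^u$ is irreducible for every $u\in\mathcal U_D$.

Assumption 2 is stronger than the single recurrent class required in [1]. It gives each $\sigma\in\mathcal U$ a positive stationary distribution $\eta^\sigma$. Define
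$$z^\sigma[s,a]:=\eta^\sigma(s)\sigma(a|s),\qquad J(\sigma,z):=\sum_{s,a}z^\sigma[s,a]\,r(s,a,z).\tag{2}$$
The payoff of $u\in\mathcal U_D$ is $F_u(\mu):=J(u,\mu_{\mathcal S\times\mathcal A})$, and its excess payoff is $\hat F_u:=F_u-\sum_v\mu[\mathcal S,v]F_v$.

Let $H$ be the largest mean number of transitions needed to reach one state from another, or to return to a state, under any deterministic policy. Let $h_s(s')$ be the largest mean hitting time of $s$ from $s'$, with $h_s(s)=0$. By dynamic programming [18], one deterministic policy attains this maximum for all $s'$ simultaneously, and
$$1+\sum_{s''}\phi(s''|s',a)h_s(s'')\le h_s(s')+H\,\mathbf 1\{s'=s\}\quad\text{for all }s',a.\tag{3}$$
Hence $H$ also bounds the mean passage times of randomized policies. In particular, $\eta^\sigma(s)\ge1/H$ and $p\le H$.

Throughout, $C$ denotes a positive quantity bounded by a universal polynomial in $H$ and $L$. Its value may change from line to line.

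## III. Equilibria

### A. Definition of BSNE and MSNE

**Definition 1** ([1]). A policy $\sigma$ is a *BSNE* if it maximizes $J(\cdot,z^\sigma)$ over $\mathcal U$. A distribution $\mu\in X$ is an *MSNE* if $\mu[s,u]=\eta^u(s)\mu[\mathcal S,u]$ for all $s,u$, and every policy with positive mass maximizes $F_u(\mu)$.

For a policy $\sigma$ and a fixed $z$, the *advantage* is
$$A^\sigma_z(s,a):=r(s,a,z)-J(\sigma,z)+\sum_{s'}\phi(s'|s,a)w(s')-w(s).\tag{4}$$
Here $w$ is determined up to a constant by the Poisson equation $\sum_a\sigma(a|s)A^\sigma_z(s,a)=0$, $s\in\mathcal S$. Averaging (4) against $z^{\sigma'}$ gives the performance difference identity [19]
$$J(\sigma',z)-J(\sigma,z)=\sum_{s,a}z^{\sigma'}[s,a]A^\sigma_z(s,a).\tag{5}$$
Write $A^\sigma:=A^\sigma_{z^\sigma}$, which is continuous in $\sigma$. By (5), the gain from a deviation in one state is
$$D^\sigma(s,a):=J(\sigma^{sa},z^\sigma)-J(\sigma,z^\sigma)=\eta^{\sigma^{sa}}(s)A^\sigma(s,a).$$
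Thus $\sigma$ is a BSNE if and only if $A^\sigma\le0$. We call $\sigma$ a *restricted BSNE* if $A^\sigma$ vanishes on the support of $\sigma$. This means that $\sigma$ is a BSNE once its unused actions are deleted. Every BSNE is a restricted BSNE.

### B. The Tree Lift

Let $T_s(\sigma)$ be the determinant of $I-\phi^\sigma$ with row and column $s$ removed, and let $Z(\sigma):=\sum_sT_s(\sigma)$. By the Markov chain tree theorem [10] and the matrix-tree theorem, $T_s(\sigma)>0$ is the total weight of the spanning trees directed towards $s$, and $\eta^\sigma(s)=T_s(\sigma)/Z(\sigma)$. The property that matters below is that $T_s$ does not depend on the action chosen in $s$.

**Definition 2.** The *tree lift* of $\sigma\in\mathcal U$ is
$$\Lambda(\sigma)[s,u]:=\frac{T_s(u)}{Z(\sigma)}\prod_{s'}\sigma(u(s')|s').\tag{6}$$
Its plan frequencies are denoted by $y^\sigma$.

**Lemma 1.** *The array $\nu=\Lambda(\sigma)$ belongs to $X$ and has the following properties.*

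1. *$\nu[s,u]=\eta^u(s)\nu[\mathcal S,u]$.*
2. *Given the current state $s$ and the plans for all other states, $u(s)$ has law $\sigma(\cdot|s)$. Moreover, $\nu_{\mathcal S\times\mathcal A}=z^\sigma$.*
3. *$y^\sigma[s,a]=z^\sigma[s,a]/\eta^{\sigma^{sa}}(s)$. In particular, $y^\sigma\le Hz^\sigma\le H\sigma$.*
4. *The mean payoff is $J(\sigma,z^\sigma)$, and*
$$b^\sigma(s,a):=\sum_{u:u(s)=a}\nu[\mathcal S,u]\hat F_u(\nu)=y^\sigma[s,a]D^\sigma(s,a)=z^\sigma[s,a]A^\sigma(s,a).\tag{7}$$
5. *$\nu$ is an MSNE if and only if $\sigma$ is a BSNE. Every MSNE has the same state-action distribution as the lift of some BSNE.*

*Proof.* Multilinearity of the determinant gives
$$T_s(\sigma)=\sum_uT_s(u)\prod_{s'}\sigma(u(s')|s').$$
Hence $\nu\in X$ and $\nu_{\mathcal S}=\eta^\sigma$. Item 1 is the tree formula for $u$. Item 2 holds because $T_s(u)$ does not depend on $u(s)$.

Summing (6) gives $y^\sigma[s,a]=\sigma(a|s)Z(\sigma^{sa})/Z(\sigma)$. Since $T_s(\sigma^{sa})=T_s(\sigma)$, item 3 follows.

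Items 1 and 2 give $\sum_u\nu[\mathcal S,u]J(u,z)=J(\sigma,z)$ for every $z$. Conditioning $\Lambda(\sigma)$ on $u(s)=a$ produces $\Lambda(\sigma^{sa})$. Applying the identity to both distributions proves item 4.

The same identity shows that the maximum of $J(\cdot,z)$ is attained in $\mathcal U_D$, which gives the equivalence in item 5. Finally, the state-action distribution of an MSNE is a mixture of the $z^u$. It therefore satisfies the balance equations and equals $z^\sigma$ for some $\sigma$. Then $J(\sigma,z^\sigma)$ is the mean payoff of the MSNE, which is maximal. ∎

**Example 2.** Take two states. Action $a$ leaves state 1 with probability $\alpha_a$, and action $a'$ leaves state 2 with probability $\alpha'_{a'}$. The lift gives the policy $(a,a')$ a mass proportional to
$$\sigma(a|1)\,\sigma(a'|2)\,(\alpha_a+\alpha'_{a'}).$$
The two plans are correlated whenever $\sigma>0$ and both exit probabilities depend on the action.

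The next lemma shows that plan frequencies are well-conditioned coordinates for the lifts.

**Lemma 2.** *The map $\sigma\mapsto y^\sigma$ is a support-preserving homeomorphism of $\mathcal U$ and a diffeomorphism of its relative interior. Moreover,*
$$d(\Lambda(\sigma),\Lambda(\sigma'))+d(\sigma,\sigma')\le4H\,d(y^\sigma,y^{\sigma'}).\tag{8}$$

*Proof.* See Appendix A. ∎

We denote the inverse map by $\sigma(y)$.

## IV. Evolutionary Dynamical Model

### A. Individual Evolutionary Dynamics

Fix $R>0$ and a *selection strength* $0\le\varepsilon\le1/(4H)$.

**Definition 3** (Action imitation). Each player has an independent revision clock of rate $2R$. A revising player with state $s$ and policy $u$ samples a player in state $s$. If the sampled player has policy $v$, the reviser replaces $u(s)$ by $v(s)$ with probability
$$\frac12\left(1+\varepsilon\,\frac{\hat F_v(\mu)}{\eta^v(s)}\right)\in\left[\frac14,\frac34\right].\tag{9}$$
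The other entries of $u$ are unchanged.

The reviser observes one action and one score. Since $1/\eta^v(s)$ is the mean return time to $s$, the score is the expected excess reward of $v$ between consecutive visits to $s$. Thus (9) is a version of imitation of success [20] in which success is counted per visit, as in regenerative policy optimization [16].

### B. Mean Field Evolutionary Dynamics

A player in state $s$ adopts action $a$ at rate
$$\rho(s,a)=R\,\frac{\mu_{\mathcal S\times\mathcal A}[s,a]+\varepsilon g(s,a)}{\mu_{\mathcal S}[s]},\qquad g(s,a):=\sum_{v:v(s)=a}\mu[s,v]\frac{\hat F_v(\mu)}{\eta^v(s)}.\tag{10}$$
Set
$$\lambda(s):=\sum_a\rho(s,a),\qquad \omega(a|s):=\frac{\rho(s,a)}{\lambda(s)},\qquad \beta(a|s):=\frac{\mu_{\mathcal S\times\mathcal A}[s,a]}{\mu_{\mathcal S}[s]}.$$
By (9), $R/2\le\lambda\le3R/2$ and $\beta\le3\omega$.

We use two Markov kernels on $\mathcal S\times\mathcal U_D$. The kernel $M$ moves the state according to $\phi(\cdot|s,u(s))$. The kernel $K_\omega$ redraws $u(s)$ from $\omega(\cdot|s)$. The master equation is
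$$\dot\mu[s,u]=R_{\rm d}(\mu M-\mu)[s,u]+\lambda(s)(\mu K_\omega-\mu)[s,u],\tag{11}$$
where the last term is zero if $\mu_{\mathcal S}[s]=0$.

Only revisions in $s$ change the plans for $s$. With $G_s:=\sum_ag(s,a)$, we obtain
$$\dot y[s,a]=\lambda(s)\sum_{u:u(s)=a}(\mu K_\omega-\mu)[s,u]=\varepsilon R\big(g(s,a)-\beta(a|s)G_s\big).\tag{12}$$
Since $|g|\le2H\mu_{\mathcal S\times\mathcal A}$, it follows that
$$|\dot y|\le4\varepsilon RH\,\mu_{\mathcal S\times\mathcal A}\le 4\varepsilon RH\,y.\tag{13}$$

**Lemma 3.** *Equation (11) has a unique solution in $X$ for $t\ge0$ from each initial condition, and $\mu_{\mathcal S}(t)>0$ for $t>0$. If $y(0)>0$, then all entries of $\mu(t)$ are positive for $t>0$.*

*Proof.* The revision term is a sum of quotients $\mu[s,u]\mu[s,v]/\mu_{\mathcal S}[s]$ multiplied by Lipschitz functions. These quotients, extended by zero, are Lipschitz on $X$. The vector field conserves mass and is nonnegative in each vanishing coordinate. Existence, uniqueness, and invariance follow.

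Revisions remove mass at rate at most $3R/2$. By irreducibility, a policy present at some time is therefore present in every state at all later times. If $y(0)>0$, this gives $\rho>0$ for $t>0$. A present policy then generates all its one-state modifications in arbitrarily short time. Repeating this $p$ times proves the last claim. ∎

The next lemma bounds the distance from a lift using only one transition and one revision. The number of policies does not enter the bound.

**Lemma 4.** *For every $\omega\in\mathcal U$, the lift $\Lambda(\omega)$ is invariant under both $M$ and $K_\omega$. Any two nonempty sets closed under both kernels intersect. For all $\mu\in X$,*
$$d(\mu,\Lambda(\omega))\le34H^2\big(d(\mu,\mu M)+d(\mu,\mu K_\omega)\big).\tag{14}$$

*Proof.* See Appendix B. ∎

## V. MSNE and Evolutionary Equilibria

We first show that a profitable rare action spreads, whichever policies initially contain it.

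**Lemma 5.** *Let $\varepsilon>0$. Let $\Omega$ be a nonempty compact set of lifts of restricted BSNE that have a common advantage array $A$ with a positive entry. Then $\Omega$ has a neighborhood in which no trajectory with $y(0)>0$ remains for all large $t$.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *Under Assumptions 1 and 2, let $R,R_{\rm d}>0$ and $0<\varepsilon\le1/(4H)$.*

1. *The rest points of (11) are exactly the lifts of restricted BSNE. In particular, the lift of each BSNE is both an MSNE and a rest point.*
2. *If a rest point is Lyapunov stable, or is the limit of a trajectory with $y(0)>0$, then it is the lift of a BSNE.*

*Proof.* At a rest point $\mu$, Lemma 3 gives $\mu_{\mathcal S}>0$. Freeze $\lambda$ and $\omega$ at their values there. Then (11) is the forward equation of a finite Markov chain. By Lemma 4, this chain has one recurrent class and has $\Lambda(\omega)$ as a stationary distribution. Hence $\mu=\Lambda(\omega)$.

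Lemma 1 now gives $g=b^\omega$ and $G_s=0$. By (12), $b^\omega=0$, so $\omega$ is a restricted BSNE.

Conversely, let $\sigma$ be a restricted BSNE. By (5), every policy used in $\Lambda(\sigma)$ has zero excess payoff. Thus $\rho=R\sigma$, and both terms of (11) vanish.

Item 2 follows from Lemma 5 with $\Omega$ a single point, because initial conditions with $y(0)>0$ are dense. ∎

**Remark 1.** Unless $\sigma$ is deterministic, players keep changing policies at $\Lambda(\sigma)$. Such switching causes the failures in [1, Example 3]. It is harmless here because a switch in state $s$ connects two policies with the same weight $T_s$.

## VI. Reduction and Global Convergence

Along a trajectory, we compare $\mu$ with the unique lift that has the same plan frequencies. Write
$$\sigma:=\sigma(y),\qquad \nu:=\Lambda(\sigma),\qquad b:=b^\sigma,\qquad W:=\mathrm{KL}(\mu\|\nu),$$
$$\Delta^2:=d(\mu,\mu M)^2+d(\mu,\mu K_\omega)^2,\qquad R_0:=\min(R,R_{\rm d}),\qquad \delta:=\frac{\varepsilon R}{R_0}.$$
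The parameter $\delta$ compares the speed of selection with the slower of the two clocks. It can be small even when players revise much more often than they act.

**Proposition 1.** *If $y(0)>0$, then for all $t>0$,*
$$d(\mu,\nu)+d(\omega,\sigma)\le C\Delta,\tag{15}$$
$$\dot y=\varepsilon R(b+e)\quad\text{with}\quad\|e\|_y\le C\Delta,\tag{16}$$
$$\dot W\le-R_0\Delta^2+C\varepsilon R\,\Delta(\|b\|_y+\Delta),\tag{17}$$
$$0\le W\le(p+1)\log(qH).\tag{18}$$

*Proof.* See Appendix D. ∎

**Corollary 1.** *If $\varepsilon=0$ and $y(0)>0$, then $\mu(t)\to\Lambda(\sigma(y(0)))$.*

*Proof.* By (12), $y$ and $\nu$ are constant. By (15), (17), and (18), the uniformly continuous function $d(\mu(t),\nu)^2$ is integrable. It therefore tends to zero. ∎

Thus payoff-blind copying creates the correlations of Example 2, even from independent initial plans.

### A. Reduction to Polynomial Dimension

For $\varepsilon>0$, use the selection time $\tau:=\varepsilon Rt$ and consider the replicator equation
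$$\frac{\mathrm d\bar y[s,a]}{\mathrm d\tau}=\bar y[s,a]\,D^{\sigma(\bar y)}(s,a),\qquad \bar y(0)=y(0).\tag{19}$$

**Theorem 2.** *Under Assumptions 1 and 2, let $0<\varepsilon\le1/(4H)$ and $y(0)>0$. Then (19) has a unique global solution, and for every $\bar\tau>0$,*
$$\int_0^{\bar\tau}d\big(\mu,\Lambda(\sigma(y))\big)^2\,\mathrm d\tau\le C\delta\big(\log(2q)+\delta\bar\tau\big),\tag{20}$$
$$\sup_{0\le\tau\le\bar\tau}d(y,\bar y)\le C\exp(C\bar\tau)\sqrt{\delta\log(2q)}.\tag{21}$$

*Proof.* See Appendix E. ∎

Equation (19) has at most $p(q-1)$ independent variables, whereas (11) has up to $pq^p$ coordinates. By (8), (20), and (21), $\Lambda(\sigma(\bar y))$ approximates the entire state-policy distribution in mean square as $\delta\to0$.

**Remark 2.** Evaluating the reduced equation requires no enumeration of policies. Let $\Gamma^\sigma$ be the covariance matrix of the indicators $\mathbf 1\{u(s)=a\}$ under $\Lambda(\sigma)$. Its entries are
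$$y^\sigma[s,a]\big(y^{\sigma^{sa}}[s',a']-y^\sigma[s',a']\big).$$
By Lemma 1, they are obtained from $O(p^2q^2)$ stationary distributions on $\mathcal S$. By (25) below, (19) is equivalent to
$$\Gamma^\sigma\,\frac{\mathrm d\log\sigma}{\mathrm d\tau}=b^\sigma.$$
The right side is the policy gradient for frozen rewards [16]. The reduced equation is therefore a natural gradient flow in the spirit of [17], with the Fisher metric of the tree lift.

> Each player holds a deterministic policy and revises it alone. For small $\delta$, the population is nevertheless described by one slowly changing randomized policy.

### B. Convergence in Potential Games

We say that the game has a *potential* $U$ if $r(s,a,z)=\partial U(z)/\partial z[s,a]$, where $U$ is continuously differentiable on an open convex set containing all state-action distributions. The congestion games of [1, Example 2] with nonincreasing resource rewards have a concave potential, obtained by integrating those rewards.

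**Theorem 3.** *There is a universal polynomial $C_0(H,L)$ with the following property. Suppose that Assumptions 1 and 2 hold, that the game has a potential $U$, and that $0<\varepsilon\le1/(4H)$ and $\delta\le1/C_0$. Consider any trajectory with $y(0)>0$.*

1. *For $t>0$,*
$$\frac{\mathrm d}{\mathrm dt}\big(U(z^\sigma)-W\big)\ge\frac{\varepsilon R}{4p}\|b\|_y^2+\frac{R_0}{2}\Delta^2.\tag{22}$$
*The trajectory converges to the set of rest points, and $\int_0^\infty\|b\|_y^2\,\mathrm d\tau\le C\log(2q)$.*
2. *If $U$ is concave, the trajectory converges to the set $\{\Lambda(\sigma):\sigma\text{ is a BSNE}\}$, which consists of MSNE.*

*Proof.* See Appendix F. ∎

The convergence is exact for fixed $\delta$. If the BSNE is unique in item 2, the trajectory converges to its lift.

**Remark 3.** A population of $q$ suitably chosen policies already has $y>0$. For imitation of whole policies, no proper subset of $\mathcal U_D$ suffices for all concave potential games. Indeed, the rewards $r(s,a,z)=\mathbf 1\{a=u(s)\}$ have a linear potential and make any prescribed $u$ the only optimal policy. In Example 1, this is the difference between $2$ and $2^{100}$ initial policies.

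## VII. Medium Access Game

In the medium access game of [1, Section VI], a terminal chooses a transmission power $P_a$ subject to its battery level. With $\bar P(z):=\sum_{s,a}P_az[s,a]$, the reward has the form
$$r(s,a,z)=\frac{P_a}{c_0+c_1\bar P(z)}-c_2P_a,\qquad c_0,c_1>0.$$
It has the concave potential $c_1^{-1}\log(c_0+c_1\bar P)-c_2\bar P$. After the rewards are rescaled, Theorem 3 applies for any number of battery and power levels, provided that Assumption 2 holds.

In the three-state version of [1], only a full battery $\mathrm F$ offers a choice. Let $u_1$ and $u_0$ choose low and high power there. By Lemmas 1 and 2, every MSNE of this version is the lift of a BSNE. If $x$ is its mass on $u_1$ and $\ell$ is the BSNE probability of low power, then
$$\frac{x}{1-x}=\frac{\ell}{1-\ell}\cdot\frac{\eta^{u_0}(\mathrm F)}{\eta^{u_1}(\mathrm F)}\qquad(0<\ell<1).$$
This explains why [1] reports different frequencies for the two equilibria, $\ell\approx0.78$ and $x\approx0.44$. The first is a share of the terminals with a full battery, and the second is a share of all terminals.

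## VIII. Conclusion

For the protocol (9), copying only the current action selects the tree lifts among all mixtures of policies. At every revision rate, stable rest points are lifts of BSNE. Weak and slow selection gives a replicator equation of polynomial dimension and, in concave potential games, convergence to the set of MSNE whenever all actions are initially represented.

Several questions remain. We have not treated multiple classes, transient states, or acceptance probabilities that are not affine in the score. We have not determined the largest admissible $\delta$ in Theorem 3. The integral bound there weights deviations by their frequencies, so it does not bound the time that a very rare action needs to spread. Finally, our constants are polynomial in $H$, which for some kernels is exponential in the number of states.

## Appendix

### A. Proof of Lemma 2

Let $\sigma>0$, $y=y^\sigma$, and $\Gamma=\Gamma^\sigma$. Call an array $\xi$ *centered* if $\sum_a\sigma(a|s)\xi(s,a)=0$ for each $s$. With $\Xi(u):=\sum_s\xi(s,u(s))$, we have $\xi^\top\Gamma\xi=\operatorname{Var}\Xi$ under $\Lambda(\sigma)$.

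Condition on the current state and on the plans for all other states. Lemma 1 and the law of total variance give, for centered $\xi$,
$$\xi^\top\Gamma\xi\ge\sum z^\sigma\xi^2\ge\frac1H\max\Big\{\sum y\,\xi^2,\ \sum\sigma\,\xi^2\Big\}.\tag{23}$$
The rows of the array $\Gamma\xi$ sum to zero. By (23) and a dimension count, $\Gamma$ maps centered arrays bijectively onto arrays with zero row sums. Furthermore,
$$\|\Gamma\xi\|_y^2=\sum_s\operatorname{Var}\big(\mathbb E[\Xi\mid u(s)]\big)\le p\,\xi^\top\Gamma\xi.\tag{24}$$

Along a differentiable path of positive policies, $\theta:=\dot\sigma/\sigma$ is centered. Differentiating (6) gives
$$\frac{\mathrm d}{\mathrm dt}\log\Lambda(\sigma)[s,u]=\sum_{s'}\theta(s',u(s'))-\theta^\top y,\qquad\dot y=\Gamma\theta.\tag{25}$$
Hence $\sigma\mapsto y^\sigma$ is a local diffeomorphism of the relative interior.

The policy marginals of the positive lifts form an exponential family with base weights $Z(u)$ and statistics $\mathbf 1\{u(s)=a\}$. In an exponential family on a finite set, the mean of the statistics determines the distribution and ranges over the whole relative interior of their convex hull [21, Section 3]. Here that hull is $\mathcal U$, and the distribution determines $\sigma$ by Lemma 1. So the map is a bijection of the relative interior.

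By Lemma 1 the map preserves supports, and the same argument applies to each face. It is thus a continuous bijection of the compact set $\mathcal U$, hence a homeomorphism.

By (23) and Cauchy–Schwarz,
$$\theta^\top\Gamma\theta=\theta^\top\dot y\le(H\theta^\top\Gamma\theta)^{1/2}\|\dot y\|_y.$$
The squared speeds of $\sqrt{\Lambda(\sigma)}$, $\sqrt\sigma$, and $\sqrt y$ are $\theta^\top\Gamma\theta/4$, $\sum\sigma\theta^2/4$, and $\|\dot y\|_y^2/4$. The first two speeds are therefore at most $\sqrt H$ and $H$ times the third.

For positive $\sigma,\sigma'$, move each row of $\sqrt{y^\sigma}$ to the corresponding row of $\sqrt{y^{\sigma'}}$ along a great circle at constant speed. This path stays positive and has length at most $(\pi/2)d(y^\sigma,y^{\sigma'})$. This proves (8) for positive policies, and continuity gives the general case. ∎

### B. Proof of Lemma 4

Invariance follows from items 1 and 2 of Lemma 1.

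Let $(Y_j)$ be the chain with kernel $P:=K_\omega M$. Each step redraws the current action and then uses it. The successive states and actions are therefore those of the policy $\omega$, whatever the initial deterministic policy is.

Enumerate the states as $s_1,\dots,s_p$. Wait until they have been visited in this order, take one more step, and call the resulting stopping time $N$. Then $\mathbb EN\le pH+1\le2H^2$. At time $N$, every entry of the policy has been redrawn since the chain first reached $s_1$. By the strong Markov property, the law $\zeta$ of $Y_N$ does not depend on $Y_0$. In particular, every nonempty set closed under both kernels contains the support of $\zeta$.

Let $k:=\lceil16H^2\rceil$ and $\bar P:=k^{-1}\sum_{j=0}^{k-1}P^j$. For any $f$ with values in $[0,1]$,
$$\Big|\sum_{j<k}f(Y_j)-\sum_{j<k}f(Y_{N+j})\Big|\le N.$$
Thus each row of $\bar P$ is within total variation distance $1/8$ of $\zeta\bar P$, and any two rows are within $1/4$ of each other.

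A stochastic matrix whose rows are within total variation distance $c$ of each other contracts every $f$-divergence by the factor $c$ [22]. Applied to $d^2$, this gives
$$d(\mu,\Lambda(\omega))\le d(\mu,\mu\bar P)+\tfrac12d(\mu,\Lambda(\omega)).$$
Convexity of $d^2$, the triangle inequality, and monotonicity under Markov kernels give
$$d(\mu,\mu\bar P)\le k\,d(\mu,\mu P)\le k\big(d(\mu,\mu M)+d(\mu,\mu K_\omega)\big).$$
Since $2k\le34H^2$, (14) follows. ∎

### C. Proof of Lemma 5

Let $\mathcal I$ be the set of state-action pairs at which $A$ vanishes. It contains a pair for every state. By Lemma 1 and (5), at every point of $\Omega$,
$$\mu_{\mathcal S}\ge1/H,\qquad\lambda=R,\qquad y=\rho=0\text{ off }\mathcal I,\qquad\hat F_v=\sum_{s'}\eta^v(s')A(s',v(s')).$$
Near $\Omega$ these relations hold up to errors $o(1)$, which tend to zero uniformly as the neighborhood shrinks.

Choose $(s,a)$ with $\alpha:=A(s,a)>0$, and define
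$$\mathcal B:=\{u:(s',u(s'))\in\mathcal I\text{ for all }s'\ne s\},\qquad\mathcal B_a:=\{u\in\mathcal B:u(s)=a\}.$$
Both sets are nonempty. Near $\Omega$, we have $\mu[s,\mathcal B]/\mu_{\mathcal S}[s]=1-o(1)$, and $\hat F_v/\eta^v(s)=\alpha+o(1)$ for $v\in\mathcal B_a$.

Put $m:=\mu[\mathcal S,\mathcal B_a]$, $m_s:=\mu[s,\mathcal B_a]$, and
$$\psi:=\sum_{s'}\mu[s',\mathcal B_a]\big(1-\kappa h_s(s')\big),\qquad\kappa:=\frac1{2H}\min\Big\{1,\frac{\varepsilon R\alpha}{R_{\rm d}}\Big\}.$$
Then $m/2\le\psi\le m$. There are three contributions to $\dot\psi$.

- By (3), state transitions contribute at least $\kappa R_{\rm d}(m-Hm_s)$.
- A revision outside $s$ removes a player from $\mathcal B_a$ only if the adopted action lies off $\mathcal I$. These revisions contribute at least $-o(1)m$.
- Revisions in $s$ contribute $\rho(s,a)\mu[s,\mathcal B]-\lambda(s)m_s$. Every sampled policy makes a nonnegative contribution to $\rho(s,a)$. Keeping only those in $\mathcal B_a$ gives the lower bound $(\varepsilon R\alpha-o(1))m_s$.

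In a sufficiently small neighborhood, therefore,
$$\dot\psi\ge(\kappa R_{\rm d}-o(1))m\ge\kappa R_{\rm d}\psi/2.$$
By Lemma 3, $\psi>0$ for $t>0$. Since $\psi\le1$, the trajectory cannot remain there. ∎

### D. Proof of Proposition 1

By Lemmas 2 and 3, $\mu$, $\nu$, $\omega$, and $\sigma$ are positive for $t>0$, and $\sigma$ is differentiable in $t$.

*Proof of (15).* Lemma 4 gives $d(\mu,\Lambda(\omega))\le C\Delta$. Each row of $y$ is a marginal of $\mu$, so $d(y,y^\omega)\le\sqrt p\,d(\mu,\Lambda(\omega))$. Apply (8) to $\sigma$ and $\omega$, and use the triangle inequality.

*Proof of (16).* By (12), we may take $e(s,a)=g(s,a)-b(s,a)-\beta(a|s)G_s$. Write $d_*:=d(\mu,\nu)$ and
$$d_{sa}^2:=\sum_{v:v(s)=a}\big(\sqrt{\mu[s,v]}-\sqrt{\nu[s,v]}\big)^2,\qquad\text{so that}\quad\sum_{s,a}d_{sa}^2=d_*^2.$$
Both $\mu$ and $\nu$ have plan frequencies $y$. Cauchy–Schwarz therefore gives
$$\sum_{v:v(s)=a}|\mu[s,v]-\nu[s,v]|\le2\sqrt{y[s,a]}\,d_{sa}.$$
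Also $|\hat F_v(\mu)-\hat F_v(\nu)|\le(2L+1)\|\mu-\nu\|_1$. By Lemma 1, $g$ evaluated at $\nu$ equals $b$. Hence
$$|g(s,a)-b(s,a)|\le4H\sqrt{y[s,a]}\,d_{sa}+Cy[s,a]\,d_*,$$
and $\|g-b\|_y\le Cd_*$. The rows of $b$ sum to zero, so $|G_s|\le Cd_*$ as well.

Since $\mu_{\mathcal S}[s]\beta(a|s)\le y[s,a]$,
$$\sum_a\frac{\beta(a|s)^2G_s^2}{y[s,a]}\le\frac{G_s^2}{\mu_{\mathcal S}[s]}.$$
If $\mu_{\mathcal S}[s]\ge1/(4H)$, the right side is at most $Cd_*^2$. Otherwise, $\nu_{\mathcal S}[s]\ge1/H$ implies $d_*^2\ge1/(4H)$. In that case $|G_s|\le2H\mu_{\mathcal S}[s]$ bounds the right side by $H\le4H^2d_*^2$. Thus $\|e\|_y\le Cd_*\le C\Delta$.

*Proof of (17).* By (25), the derivative of $\log\nu$ has mean zero under every distribution with plan frequencies $y$. Consequently,
$$\dot W=\sum\dot\mu\log(\mu/\nu).$$
Since $\nu M=\nu$, the transition term satisfies
$$\sum(\mu M-\mu)\log\frac\mu\nu=\mathrm{KL}(\mu M\|\nu)-\mathrm{KL}(\mu\|\nu)-\mathrm{KL}(\mu M\|\mu)\le-d(\mu,\mu M)^2.$$

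For the revision term, put $\tilde\mu:=\mu K_\omega$ and split $\log(\mu/\nu)=\log(\mu/\tilde\mu)+\log(\tilde\mu/\nu)$. The first part contributes at most $-2R\,d(\mu,\tilde\mu)^2$, because $\lambda\ge R/2$ and $(x-x')\log(x/x')\ge4(\sqrt x-\sqrt{x'})^2$.

By Lemma 1, $\log(\tilde\mu/\nu)[s,u]$ equals $\log(\omega/\sigma)(u(s)|s)$ plus a term that does not depend on $u(s)$. The latter contributes zero, since $K_\omega$ changes only $u(s)$. Using (12), we get
$$\dot W\le-R_0\Delta^2+\sum_{s,a}\dot y[s,a]\log\frac{\omega(a|s)}{\sigma(a|s)}.$$

Entrywise,
$$\Big|\log\frac\omega\sigma\Big|\le\frac{|\omega-\sigma|}{\sqrt{\omega\sigma}}\le\frac{2|\sqrt\omega-\sqrt\sigma|}{\sqrt\sigma}+\frac{(\sqrt\omega-\sqrt\sigma)^2}{\sqrt{\omega\sigma}}.$$
We have $\mu_{\mathcal S\times\mathcal A}\le\beta\le3\omega$ and $\mu_{\mathcal S\times\mathcal A}\le y\le H\sigma$. So (13) gives $|\dot y|\le C\varepsilon R\sqrt{\omega\sigma}$. Using $y\le H\sigma$ once more,
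$$\sum\dot y\log\frac\omega\sigma\le2\sqrt H\,\|\dot y\|_y\,d(\omega,\sigma)+C\varepsilon R\,d(\omega,\sigma)^2.$$
Now (15) and (16) yield (17).

*Proof of (18).* Let $\sigma_0$ be the uniform policy and $\nu_0:=\Lambda(\sigma_0)$. The mean of $\log(\nu/\nu_0)$ under a distribution depends only on its plan frequencies. Hence
$$\mathrm{KL}(\mu\|\nu_0)=W+\mathrm{KL}(\nu\|\nu_0)\ge W.$$
If $u$ and $v$ differ only in state $s$, then $Z(u)/Z(v)=\eta^v(s)/\eta^u(s)\le H$. Any two values of $Z$ on $\mathcal U_D$ thus have ratio at most $H^p$, and $Z(\sigma_0)$ is their average. It follows that $\nu_0[s,u]\ge q^{-p}H^{-p-1}$, which proves (18). ∎

### E. Proof of Theorem 2

Since $|D^\sigma|\le2$, (7) gives $\|b\|_y^2\le4p$. Also $\Delta\le2$. By (17) and Young's inequality,
$$\frac{\mathrm dW}{\mathrm d\tau}\le-\frac{\Delta^2}{\delta}+C\Delta\le-\frac{\Delta^2}{2\delta}+C\delta.$$
Integration and (18) give
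$$\int_0^{\bar\tau}\Delta^2\,\mathrm d\tau\le C\delta\big(\log(2q)+\delta\bar\tau\big).\tag{26}$$
Together with (15), this proves (20).

Applying (5) to one-state deviations shows that $|A^\sigma_z|\le2H$ for all $\sigma,z$. Applying it again, together with the Poisson equation, gives
$$|J(\sigma',z)-J(\sigma,z)|\le2H\max_s\|\sigma'(\cdot|s)-\sigma(\cdot|s)\|_1.$$
With Assumption 1 and (8), this yields $\|D^{\sigma(y)}-D^{\sigma(y')}\|_\infty\le Cd(y,y')$. The map $\sqrt y\mapsto\sqrt y\,D^{\sigma(y)}$ is therefore $C$-Lipschitz. Solutions of (19) preserve row sums and stay positive, because $|D^\sigma|\le2$. Global existence and uniqueness follow.

By (16),
$$2\frac{\mathrm d\sqrt y}{\mathrm d\tau}=\sqrt y\,D^{\sigma(y)}+\frac e{\sqrt y},$$
and $\sqrt{\bar y}$ satisfies the same equation without the last term. Grönwall's inequality bounds the left side of (21) by $C\exp(C\bar\tau)\int_0^{\bar\tau}\Delta\,\mathrm d\tau$. For $\delta\le1$, Cauchy–Schwarz and (26) give (21). For $\delta>1$, (21) follows from $d(y,\bar y)\le\sqrt{2p}$. ∎

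### F. Proof of Theorem 3

*Item 1.* Let $\theta=\dot\sigma/\sigma$, and let $\xi$ be the centered solution of $\Gamma\xi=b$. Since $z^\sigma=\sum_u\nu[\mathcal S,u]z^u$, (25) and (7) give
$$\frac{\mathrm d}{\mathrm dt}U(z^\sigma)=\sum_uF_u(\nu)\,\dot\nu[\mathcal S,u]=\theta^\top b=\xi^\top\dot y=\varepsilon R\big(\xi^\top\Gamma\xi+\xi^\top e\big).$$
By (23), $|\xi^\top e|\le(H\xi^\top\Gamma\xi)^{1/2}\|e\|_y$. Young's inequality, (24), and (16) then imply
$$\frac{\mathrm d}{\mathrm dt}U(z^\sigma)\ge\varepsilon R\Big(\frac{\|b\|_y^2}{2p}-C\Delta^2\Big).$$
Subtracting (17) and applying Young's inequality again, we obtain
$$\frac{\mathrm d}{\mathrm dt}\big(U(z^\sigma)-W\big)\ge\frac{\varepsilon R}{4p}\|b\|_y^2+R_0(1-C\delta)\Delta^2.$$
Choose $C_0$ to be a polynomial bound for twice this last constant. Then (22) holds.

The potential varies by at most $2$ over state-action distributions, because $|r|\le1$. Integrating (22) and using (18) gives the stated integral bound. By (15), $d(\mu,\nu)^2$ is integrable too.

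By Lemma 2, both $d(\mu,\nu)^2$ and $\|b\|_y^2=\sum y(D^\sigma)^2$ extend to continuous functions of $\mu$ on the compact set $X$. They are uniformly continuous along the trajectory, and therefore tend to zero. Every limit point is thus a lift with $b^\sigma=0$, which is a rest point by Theorem 1.

*Item 2.* We first show that the advantage array of a restricted BSNE depends only on its support. Let $\sigma,\sigma'$ be restricted BSNE with the same support, and put $z=z^\sigma$, $z'=z^{\sigma'}$. By (5),
$$\nabla U(z)^\top(z'-z)=0=\nabla U(z')^\top(z-z').$$
Concavity gives $U(z)=U(z')$. Hence $z'$, like $z$, maximizes the concave function $U(\cdot)-\nabla U(z)^\top(\cdot)$ on the open domain of $U$. It follows that $\nabla U(z')=\nabla U(z)$, so the rewards at $z$ and $z'$ coincide.

Take a deterministic policy $u$ within the common support. Both $A^\sigma$ and $A^{\sigma'}$ vanish at every pair $(s,u(s))$, so both arise from a solution of the Poisson equation of $u$ with the same rewards. Thus $A^\sigma=A^{\sigma'}$.

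Consequently, $A^\sigma$ takes finitely many values on the rest points. The limit set $\Omega$ of the trajectory is compact and connected, and consists of rest points. By continuity, $A^\sigma$ is constant on $\Omega$. The trajectory eventually remains in every neighborhood of $\Omega$, so Lemma 5 excludes a positive entry. Every point of $\Omega$ is therefore the lift of a BSNE. ∎
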